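# On perfectly secret codebooks for compressed encryption with partial unitary sensing matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a cryptosystem based on compressed sensing (CS) that applies a public unitary transform to a $K$-sparse plaintext of length $N$, multiplies the result by a uniformly random one-time sign keystream, and transmits a subsampled Hadamard transform. We ask how many plaintexts it can keep perfectly secret. The answer is governed by the coherence $\mu$ of the first transform. For $1\le\mu\le\sqrt K$ and $N=2^n\ge2K$, we construct a transform of coherence at most $\mu$ and a perfectly secret codebook carrying at least $\frac13\mu\sqrt K\log(N/K)$ bits. Conversely, for every real unitary transform of coherence at most $\mu$, such a codebook of integer plaintexts with amplitudes at most $\Delta$ carries
$$O\Big(\mu\sqrt{K\log(2K/\mu^2)}\,\log N+K\log(2K\Delta)\Big)$$
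bits. Hence, as $N\to\infty$, hiding a constant fraction of the plaintext bits requires coherence of order $\sqrt K$, and this coherence suffices. The converse needs no group structure. It also holds for distinguishing advantage up to $1/2$, if the noise is bounded and the ciphertext length is at least $50K^4\Delta^2\sqrt N$. For the discrete cosine transform, perfect secrecy allows only $O(K\log 2K)$ bits, regardless of $N$.

**Keywords:** Compressed encryption, Perfect secrecy, Coherence, Sparse phase retrieval, Uncertainty principle

## 1 Introduction

A CS-based cryptosystem compresses and encrypts in one step by keeping its sensing matrix secret. It cannot be perfectly secret on all sparse plaintexts [2], but it may be so on a subset. With a fresh Gaussian matrix, for instance, any set of equal-energy plaintexts is perfectly hidden [3]. The price is a dense random matrix for every encryption.

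Yu [1] proposed a lighter system, in which $N$ secret signs are placed between two public unitary matrices $\mathbf U_1$ and $\mathbf U_2$. The leakage bounds of [1] grow with the coherence of $\mathbf U_2$, which motivates the choice of a Walsh-Hadamard or discrete cosine transform (DCT) matrix.

In this paper, we allow the sender to restrict the plaintexts to a public codebook. We ask *how large a perfectly secret codebook can be, and which $\mathbf U_2$ admits the largest one*. For this purpose, low coherence turns out to be a handicap. With $K$ and the amplitudes fixed and $N\to\infty$, a sparse plaintext carries about $K\log N$ bits. The DCT hides a bounded number of them, and no Hadamard matrix hides more than $O(\sqrt{K\log 2K}\log N)$. A block-diagonal matrix of coherence $\sqrt K$ hides almost all of them when $K$ is a power of two.

Section 2 reviews earlier work, and Section 3 describes the model. Section 4 states the bounds. Section 5 presents the combinatorial theorem behind the converse, and Section 6 concludes.

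## 2 Background

### 2.1 Notations

Logarithms are to base 2. A real $N\times N$ matrix $\mathbf U$ is *unitary* if $\mathbf U^T\mathbf U=N\mathbf I$. Its *coherence* is $\mu(\mathbf U)=\max_{k,t}|\mathbf U(k,t)|\ge1$. We write $\mathbf W_N$ for the Walsh-Hadamard matrix in Sylvester form. The DCT matrix is $\mathbf D(k,t)=c_k\cos(\pi k(2t+1)/2N)$, where $c_0=1$ and $c_k=\sqrt2$ for $k>0$.

Products and absolute values of vectors are taken entrywise. For $f\in\mathbb R^N$, let $\langle f\rangle=\frac1N\sum_tf(t)$ and $\|f\|=\langle f^2\rangle^{1/2}$. For positive integers $K$ and $\Delta$, let $\mathcal X_{K,\Delta}$ be the set of vectors in $\mathbb Z^N$ with at most $K$ nonzero entries, each of magnitude at most $\Delta$.

### 2.2 Prior works

Gaussian one-time sensing reveals only the plaintext energy [3], and concealing that energy is studied in [4]. Sparse sensing matrices are analyzed in [5]. Bianchi and Magli [6] showed that circulant matrices leak the autocorrelation of the plaintext, and Proposition 1 below is the analogous elementary fact for our model. We know of no work that determines how many sparse plaintexts a structured system can hide perfectly.

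The closest mathematical result concerns Boolean functions. Sanyal [7] proved that the spectrum of a $\pm1$-valued function with $K$ nonzero Walsh coefficients spans a space of dimension $O(\sqrt K\log K)$. A refinement appears in [8]. This bounds the number of such functions by $N^{O(\sqrt K\log K)}$ times a function of $K$. The proof restricts the function to affine subspaces, building on [9], and so relies on the Walsh functions forming a group.

From [7] we borrow the plan of merging spectral classes and measuring progress with an uncertainty principle [10]. Random sampling of the spectrum was used in this context by Mande and Sanyal [11]. Our construction combines the address function, the standard example in [7], with the one-entry-per-block format of sparse superposition codes [12].

### 2.3 Summary of contributions

The main result is Theorem 2. It bounds the number of quantized sparse vectors with prescribed magnitudes in an *arbitrary* orthonormal basis, where products of basis vectors need not be basis vectors. Compared with the count that follows from [7], it covers every basis and every magnitude pattern, tolerates errors, and reduces the factor $\log K$ to $\sqrt{\log K}$. Theorem 1 shows that its dependence on $K$ and on the coherence is optimal up to that factor. Theorem 3 shows that two transforms of nearly equal coherence can nevertheless behave very differently.

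## 3 Mathematical model

### 3.1 CS encryption

Following [1], a plaintext $\mathbf x\in\mathbb R^N$ is encrypted as
$$\mathbf r=\frac1{\sqrt{MN}}\mathbf R_\Omega\mathbf U_1\operatorname{diag}(\mathbf s)\mathbf U_2\mathbf x+\mathbf n .\tag{1}$$
Here $\mathbf U_1$ is a Hadamard matrix and $\mathbf U_2$ is unitary. The operator $\mathbf R_\Omega$ retains a public, uniformly random set $\Omega$ of $M\ge2$ rows. The noise is $\mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ with $\sigma\ge0$.

**Assumption 1** *The keystream $\mathbf s$ is uniform on $\{-1,+1\}^N$, is used once, and is independent of $\Omega$ and $\mathbf n$.*

This is also the idealization analyzed in [1].

### 3.2 Secret codebooks

**Definition 1** *A codebook $\mathcal C\subset\mathbb R^N$ is $\delta$-secret if the laws of $(\Omega,\mathbf r)$ under any two of its plaintexts are within total variation distance $\delta$. It is perfectly secret if it is $0$-secret.*

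Put $f=\mathbf U_2\mathbf x$. Given $\Omega$, the vector $\sqrt M\mathbf r$ has mean zero and covariance
$$\boldsymbol\Sigma=\tfrac1N\mathbf R_\Omega\mathbf U_1\operatorname{diag}(f^2)\mathbf U_1^T\mathbf R_\Omega^T+M\sigma^2\mathbf I .\tag{2}$$

**Proposition 1** *A codebook is perfectly secret if and only if $|\mathbf U_2\mathbf x|$ is the same for all its plaintexts.*

*Proof* The law of $\operatorname{diag}(\mathbf s)f$ depends only on $|f|$, which proves sufficiency. Conversely, every entry of $\mathbf U_1\operatorname{diag}(f^2)\mathbf U_1^T$ appears in (2) for some $\Omega$. Hence the law of $(\Omega,\mathbf r)$ determines $f^2$. □

### 3.3 CS decryption

Let $\mathbf U=N^{-1/2}\mathbf U_1\operatorname{diag}(\mathbf s)\mathbf U_2$. The recipient can stably recover all $K$-sparse plaintexts, with high probability, once $M$ exceeds a constant times $\mu^2(\mathbf U)K\log^4N$ [13]. The following standard estimate (cf. [14]) shows that $M=O(K\log^5N)$ suffices for every $\mathbf U_2$. Thus, a coherent $\mathbf U_2$ does not weaken this guarantee.

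**Proposition 2** *For every unitary $\mathbf U_2$, we have $\mu^2(\mathbf U)\le8\ln N$ with probability at least $1-2/N^2$.*

*Proof* Each entry of $\mathbf U$ is a sum of independent signs whose coefficients have squares summing to 1. Apply Hoeffding's inequality and a union bound over the $N^2$ entries. □

## 4 Security analysis

Throughout this section, $\mu\ge1$ is an upper bound on the coherence of $\mathbf U_2$, and $\nu=\min(\mu,\sqrt K)$.

### 4.1 Achievable codebooks

**Theorem 1** *Let $N$, $B$ and $Q$ be powers of two with $N\ge2BQ^2$, and let*
$$\mathbf U_2=\sqrt B\;\mathbf I_B\otimes\mathbf W_{N/B},$$
*which has coherence $\sqrt B$. There is a perfectly secret codebook of at least $(N/BQ)^{BQ}$ plaintexts, each with exactly $BQ^2$ nonzero entries, all equal to $\pm1$.*

*Consequently, if $N=2^n\ge2K$, then some $\mathbf U_2$ with $\mu(\mathbf U_2)\le\mu$ admits a perfectly secret $\mathcal C\subset\mathcal X_{K,1}$ with*
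$$\log|\mathcal C|\ge\tfrac13\,\nu\sqrt K\,\log(N/K).$$

*Proof* See the Appendix. □

**Remark 1** For $B=K$ and $Q=1$, the sender places one entry $\pm1$ in each of $K$ blocks. This gives $(2N/K)^K$ plaintexts, within $K\log e$ bits of the number of all vectors with exactly $K$ entries $\pm1$. For the parameters $N=1024$ and $K=4$ used in [1], the codebook carries 36 of the 39.4 available bits. Its secrecy holds for every $M$, every $\Omega$ and every noise level.

### 4.2 Upper bound for arbitrary unitary matrices

**Theorem 2** *Let $\mathbf U_2$ be any real unitary matrix with $\mu(\mathbf U_2)\le\mu$, and let $\mathcal C\subset\mathcal X_{K,\Delta}$. Assume that either*

*(a) $\mathcal C$ is perfectly secret, or*

*(b) $\mathcal C$ is $\frac12$-secret, $M\sigma^2\le1$ and $M\ge50K^4\Delta^2\sqrt N$.*

*Then, for an absolute constant $C$,*
$$\log|\mathcal C|\le C\,\nu\sqrt{K\log(2K/\nu^2)}\;\log N+CK\log(2K\Delta).\tag{3}$$

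*Proof* See the Appendix. □

Theorems 1 and 2 immediately give the following tradeoff.

**Corollary 1** *Fix $K$, $\Delta$ and $\mu$. Maximize $\log|\mathcal C|/\log N$ over all $\mathbf U_2$ of coherence at most $\mu$ and all perfectly secret $\mathcal C\subset\mathcal X_{K,\Delta}$. Let $E$ be the limit superior of this maximum as $N=2^n\to\infty$. With $\beta=\min(1,\mu^2/K)$,*
$$\tfrac13\sqrt\beta\;\le\;\frac EK\;\le\;C\sqrt{\beta\log(2/\beta)} .$$
*In particular, $E/K$ is bounded away from zero if and only if $\mu^2/K$ is.*

**Remark 2** In [1], small ratios $M/N$ and $K/N$ are proposed as conditions for indistinguishability. Case (b) shows that they do not suffice by themselves. Take $K$ to be a large constant, $M=\lceil N^{2/3}\rceil$, $M\sigma^2=1$, and $\mathbf U_2=\mathbf W_N$ or $\mathbf D$. The vectors with exactly $K$ entries $\pm1$ have equal energy and number $N^{K-o(1)}$. Yet any $\frac12$-secret subset has only $N^{O(\sqrt{K\log K})}$ members as $N\to\infty$.

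### 4.3 The DCT matrix

By Theorem 1 with $B=1$, the matrix $\mathbf W_N$ hides at least $\frac12\sqrt K\log(N/K)$ bits. The DCT has coherence at most $\sqrt2$, but it hides only a bounded number. No quantization is needed here.

**Theorem 3** *Let $\mathbf U_2=\mathbf D$ or $\mathbf D^T$. Every perfectly secret codebook of real $K$-sparse plaintexts satisfies $\log|\mathcal C|\le17K\log(8K)$.*

*Proof* See the Appendix. □

## 5 Generating sets of a relation system

To prove Theorem 2, we show that a few support positions of a plaintext nearly determine the others. Indeed, if four columns of $\mathbf U_2$ have a noticeable joint correlation, then any three of them leave few candidates for the fourth. This leads to the following notions.

**Definition 2** *A relation system on a finite set $S$ is a family of four-element multisets, called relations, with entries in $S\cup\{*\}$. Entries are always counted with multiplicity.*

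*For $Z\subseteq S$, let $\overline Z$ be the smallest set that contains $Z\cup\{*\}$ and contains the fourth entry of a relation whenever it contains the other three. We say that $Z$ generates $S$ if $S\subseteq\overline Z$.*

*Two disjoint nonempty sets $a,b\subseteq S$ are separated if every relation meeting both has two entries in $a$ and two in $b$. Otherwise, they are adjacent.*

**Theorem 4** *Let $|S|\le K$ and $0<\alpha\le2K$. Suppose that every family $\mathcal F$ of pairwise separated subsets of $S$ satisfies $\sum_{a\in\mathcal F}1/|a|\le\alpha$. Then $S$ has a generating set of size at most*
$$2^{15}\sqrt{\alpha K\log(4K/\alpha)} .$$

*Proof* See the Appendix. □

In our application, separated sets contribute to $\mathbf U_2\mathbf x$ on almost disjoint sets of rows. An uncertainty principle then gives $\alpha=2\mu^2$.

## 6 Conclusions

Under an ideal keystream, the perfectly secret payload of (1) for quantized plaintexts is about $\mu\sqrt K\log N$ bits, for large $N$ and the best transform of coherence $\mu\le\sqrt K$. A block-diagonal Walsh-Hadamard matrix attains this order and keeps the standard decryption guarantee.

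Our two bounds differ by the factor $\sqrt{\log(2K/\mu^2)}$, which we have not removed. The constant in (3) is large, so the converse is an asymptotic statement. We have also not treated unquantized plaintexts for general $\mathbf U_2$.

## Appendices

### Proof of Theorem 1

Put $L=N/(BQ)\ge2Q$, so that $\mathbf W_{N/B}=\mathbf W_Q\otimes\mathbf W_L$. Let $\mathbf w_q$ be the $q$th column of $\mathbf W_Q$, and let $\mathbf e_i$ denote standard basis vectors. For each $b\le B$ and $q\le Q$, choose a sign $\epsilon_{bq}$ and an index $j(b,q)\le L$, with $j(b,\cdot)$ injective. Set
$$\mathbf x=\sum_{b,q}\epsilon_{bq}\;\mathbf e_b\otimes\mathbf w_q\otimes\mathbf e_{j(b,q)} .$$
The summands have disjoint supports, so $\mathbf x$ has exactly $BQ^2$ nonzero entries, all $\pm1$. Since $\mathbf W_Q\mathbf w_q=Q\mathbf e_q$,
$$\mathbf U_2\mathbf x=\sqrt B\,Q\sum_{b,q}\epsilon_{bq}\;\mathbf e_b\otimes\mathbf e_q\otimes\mathbf W_L\mathbf e_{j(b,q)} .$$
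Every entry has magnitude $\sqrt B\,Q$, so Proposition 1 gives perfect secrecy. Distinct choices give distinct vectors, and there are at least $(2(L-Q))^{BQ}\ge L^{BQ}$ choices.

For the last assertion, let $B$ be the largest power of two with $B\le\nu^2$. Let $Q$ be the largest power of two with $BQ^2\le K$. Then $K\ge BQ>\sqrt{BK}/2>\nu\sqrt K/3$. □

### Proof of Theorem 2

If $\mu^2>K$, then (3) follows from $|\mathcal X_{K,\Delta}|\le(2\Delta N+1)^K$. Assume that $\mu^2\le K$. Every $f=\mathbf U_2\mathbf x$ with $\mathbf x\in\mathcal X_{K,\Delta}$ then satisfies $f^2\le K^3\Delta^2$ entrywise.

**Step 1: the magnitudes are close.** We claim that any two plaintexts of $\mathcal C$ have transforms $f,f'$ with
$$\eta:=\|f^2-f'^2\|\le1/K.\tag{4}$$
In case (a), this is Proposition 1. In case (b), suppose that $\eta>1/K$, and put
$$\widetilde{\mathbf V}=\tfrac1N\mathbf U_1\operatorname{diag}(f^2-f'^2)\mathbf U_1^T,\qquad\mathbf V=\mathbf R_\Omega\widetilde{\mathbf V}\mathbf R_\Omega^T .$$
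The matrix $\widetilde{\mathbf V}$ is symmetric. Since $\mathbf U_1$ has entries $\pm1$, every diagonal entry of $\widetilde{\mathbf V}^2$ equals $\eta^2$.

Draw $\Omega$ by first choosing a set $\Omega_1$ of $\lfloor M/2\rfloor\ge M/3$ rows, and condition on $\Omega_1$. The numbers $w_t=\sum_{k\in\Omega_1}\widetilde{\mathbf V}(k,t)^2$ are at most $\eta^2$ and sum to $|\Omega_1|\eta^2$. Each $t$ belongs to $\Omega$ with probability at least $M/2N$, and these events have nonpositive correlations. Hence $X=\sum_{t\in\Omega}w_t$ satisfies
$$\mathbb EX\ge\eta^2M^2/6N,\qquad\operatorname{Var}X\le\eta^2\,\mathbb EX .$$
By Chebyshev's inequality, the Frobenius norm of $\mathbf V$ satisfies $\|\mathbf V\|_F^2\ge X\ge\eta^2M^2/12N$, except with probability at most $24N/M^2$.

Now fix such an $\Omega$. By (2), the means of the statistic $M\mathbf r^T\mathbf V\mathbf r$ under the two plaintexts differ by $\|\mathbf V\|_F^2$. The statistic is a quadratic form in independent standardized variables with fourth moments at most 3. Its variance is therefore at most
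$$2\|\boldsymbol\Sigma\|_{\rm op}^2\|\mathbf V\|_F^2\le8K^6\Delta^4\|\mathbf V\|_F^2 .$$
Thresholding midway between the means errs with probability at most $32K^6\Delta^4/\|\mathbf V\|_F^2\le384K^8\Delta^4N/M^2$ under either plaintext. The total variation distance is thus at least $1-816K^8\Delta^4N/M^2>1/2$. This contradiction proves (4).

**Step 2: a relation system.** Fix one plaintext $\mathbf x_0\in\mathcal C$, and let $G=(\mathbf U_2\mathbf x_0)^2$. Let $u_i$ denote the columns of $\mathbf U_2$, which are orthonormal for the inner product $\langle uv\rangle$. Put $\varepsilon=1/(2K^6\Delta^4)$.

Consider any $\mathbf x\in\mathcal C$, with support $S$ and transform $f$. For $i,j,k,l\in S$, declare that

- $\{i,j,k,l\}$ is a relation if $|\langle u_iu_ju_ku_l\rangle|\ge\varepsilon$;
- $\{i,j,*,*\}$ is a relation if $|\langle u_iu_jG\rangle|\ge\varepsilon$.

For $a\subseteq S$, write $F_a=\sum_{i\in a}x_iu_i$. Let $a$ and $b$ be separated, and put $z=\|F_aF_b\|$. We expand
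$$\langle F_aF_b(f^2-G)\rangle=\sum_{i\in a,\,j\in b}x_ix_j\Big(\sum_{k,l\in S}x_kx_l\langle u_iu_ju_ku_l\rangle-\langle u_iu_jG\rangle\Big).$$
The terms with one of $k,l$ in $a$ and the other in $b$ sum to $2z^2$. No other term corresponds to a relation, so the others total at most $2\varepsilon K^4\Delta^4=K^{-2}$ in absolute value. By (4), the left side is at most $z/K$. Hence $2z^2\le z/K+K^{-2}$, which gives $z\le1/K$.

Define $h_a=F_a^2/(\mu^2|a|\,\|F_a\|^2)$. The Cauchy-Schwarz inequality gives $0\le h_a\le1$, and clearly $\langle h_a\rangle=1/(\mu^2|a|)$. Also $h_a\le F_a^2$, because $\|F_a\|^2=\sum_{i\in a}x_i^2\ge1$. Thus $\langle h_ah_b\rangle\le K^{-2}$ for separated $a,b$.

Numbers in $[0,1]$ satisfy Bonferroni's inequality $\sum_ah_a\le1+\sum_{\{a,b\}}h_ah_b$. A pairwise separated family $\mathcal F$ has at most $K$ members, so averaging over the rows yields
$$\sum_{a\in\mathcal F}\frac1{|a|}\le2\mu^2 .$$
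By Theorem 4, $S$ has a generating set $Z$ of size at most $d=2^{15}\mu\sqrt{2K\log(2K/\mu^2)}$.

**Step 3: counting.** List $Z$ first, followed by the other elements of $S$ in an order in which they enter $\overline Z$. Each later element $l$ satisfies $|\langle u_l\,v\rangle|\ge\varepsilon$, where $v=u_iu_ju_k$ or $v=u_iG$ for earlier elements $i,j,k$. There are at most $(K+1)^3$ choices of $v$, and each has $\|v\|^2\le K^6\Delta^4$. By Bessel's inequality, a given $v$ leaves at most $\|v\|^2/\varepsilon^2\le4K^{18}\Delta^{12}$ candidates for $l$ among all $N$ columns.

Specifying $|Z|$, $|S|$, this list and the coefficients determines $\mathbf x$. Therefore
$$|\mathcal C|\le(K+1)^2\,N^d\,\big((K+1)^3\cdot4K^{18}\Delta^{12}\cdot2\Delta\big)^K,$$
which proves (3). □

### Proof of Theorem 3

We first bound the number of sparse square roots on a cyclic group.

**Lemma 1** *For any $G:\mathbb Z_L\to\mathbb C$ and $k\ge1$, at most $k(16k^4)^k$ functions $F$ with at most $k$ nonzero Fourier coefficients satisfy $F^2=G$.*

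*Proof* We may assume that $G\ne0$ and that a solution exists. The spectrum $\Lambda$ of $G$ then has at most $k^2$ elements. Let a solution $F$ have distinct frequencies $n_1,\dots,n_m$. Collect all true congruences modulo $L$ of the forms
$$n_i+n_j-n_p-n_q\equiv0\qquad\text{and}\qquad n_i+n_j\equiv\lambda\in\Lambda .$$

We claim that their integer coefficient matrix has rank $m$. Otherwise, it has a nonzero real null vector $v$, and we may assume that $v_{\max}=\max_iv_i>0$. Let $F_+\neq0$ be the part of $F$ formed by the indices with $v_i=v_{\max}$, and let $n=n_i+n_j$ for two such indices. Then $n\notin\Lambda$, since $v_i+v_j\ne0$. Every representation $n=n_p+n_q$ has $v_p+v_q=2v_{\max}$, so it uses only indices of $F_+$. Hence the coefficient of $F_+^2$ at $n$ equals that of $F^2$, which is zero. This gives $F_+^2=0$, a contradiction.

Choose $m$ independent congruences, which can be done in at most $(2k^4)^m$ ways. Their determinant is nonzero and has magnitude at most $4^m$ by Hadamard's inequality. By the Smith normal form, they have at most $4^m$ solutions modulo $L$. Once the frequencies are fixed, $F$ is determined by its values at $m$ suitable points, and each value is known up to sign. Summing $(16k^4)^m$ over $1\le m\le k$ proves the lemma. □

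We now associate with each plaintext a function on $\mathbb Z_{4N}$.

For $\mathbf U_2=\mathbf D$, let $F(n)=\sum_tx_t\cos(2\pi n(2t+1)/4N)$. Then $(\mathbf D\mathbf x)_n=c_nF(n)$ for $0\le n<N$. Moreover $F(-n)=F(n)$, $F(n+2N)=-F(n)$ and $F(N)=0$.

For $\mathbf U_2=\mathbf D^T$, let $F(n)=\frac{1-(-1)^n}2\sum_kc_kx_k\cos(2\pi kn/4N)$. Then $F$ vanishes at even $n$, and $F(\pm(2t+1))=(\mathbf D^T\mathbf x)_t$.

In both cases, $F$ determines $\mathbf x$ and has at most $4K$ nonzero Fourier coefficients, while $|\mathbf U_2\mathbf x|$ determines $F^2$. Proposition 1 and Lemma 1 with $k=4K$ give $\log|\mathcal C|\le\log(4K)+16K\log(8K)\le17K\log(8K)$. □

### Proof of Theorem 4

Given $Z\subseteq S$, call the elements of $\overline Z$ *known*. Link two unknown elements if they form a relation together with two known entries. The connected components of $S\setminus\overline Z$ are the *classes* of $Z$, and $\ell(Z)$ is their number. When $Z$ is enlarged, each class either becomes entirely known or lies inside one new class.

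To *reveal* a class is to add one of its elements to $Z$. A class is *disturbed* by an enlargement if it is no longer a class afterwards. The definitions give the following rule.

> **(R)** If two entries of a relation are known after an enlargement, and exactly one of the other two lies in the old class $a$, then $a$ is disturbed.

Call $Z$ *$\rho$-stable* if $\ell(Z')\ge\ell(Z)-\rho|Z'\setminus Z|$ for all $Z'\supseteq Z$. By minimizing $\ell(Z')+\rho|Z'|$ over supersets, we can extend any $Z$ to a $\rho$-stable $Z'$ with
$$|Z'\setminus Z|\le(\ell(Z)-\ell(Z'))/\rho.\tag{5}$$
Disturbing $m$ classes lowers $\ell$ by at least $m/2$. This gives a second rule.

> **(S)** If $Z$ is $\rho$-stable, then revealing $m$ classes disturbs at most $2\rho m$ classes.

A *neighbor* of a class is another class of the same $Z$ that is adjacent to it.

**Lemma 2** *Let $\rho$ be a positive integer, and let $Z$ be $\rho$-stable. At most $\ell(Z)/4$ classes have $2^{17}\rho^2$ or more neighbors.*

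*Proof* Put $q=1/(32\rho)$. In each of two independent rounds, reveal every class of $Z$ independently with probability $q$. By (S), the expected number of disturbed classes is at most $4\rho q\,\ell(Z)=\ell(Z)/8$. It suffices to show that a class $a$ with at least $2^{17}\rho^2$ neighbors is disturbed with probability at least $1/2$.

For each neighbor $b$, fix a relation witnessing the adjacency. Mark one of its entries in $a$ and one in $b$, and call the other two *spare*. If one spare entry lies in $a$, then the other does not lie in $b$, so revealing $a$ disturbs $b$ by (R). By (S), there are at most $2\rho$ such neighbors, and we discard them.

For a remaining neighbor $b$, call the classes containing its spare entries its *partners*. These may include $b$ but not $a$. By (R), revealing both $b$ and one of its partners disturbs $a$.

We claim that, with probability at least $1-e^{-2}$, at least $2/q$ remaining neighbors have a partner revealed in the first round. Call a class *heavy* if it is a partner of at least $2/q$ remaining neighbors. If there are at least $2/q$ heavy classes, then the first round reveals one with probability at least $1-e^{-2}$, and the claim holds.

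Otherwise, $a$ and the heavy classes number at most $2/q=64\rho$. Revealing them makes known every remaining neighbor that has no non-heavy partner. By (S), there are at most $128\rho^2$ such neighbors. Thus at least $2^{16}\rho^2=64/q^2$ remaining neighbors have a non-heavy partner. Choose one such partner for each, and let $X$ count the neighbors whose chosen partner is revealed in the first round. Then
$$\mathbb EX\ge64/q,\qquad\operatorname{Var}X\le(2/q)\,\mathbb EX .$$
Chebyshev's inequality gives $X\ge32/q$ with probability at least $7/8>1-e^{-2}$. This proves the claim.

When the claimed event occurs, the second round reveals one of these neighbors with probability at least $1-e^{-2}$. Hence $a$ is disturbed with probability at least $(1-e^{-2})^2>1/2$. □

The next lemma applies the hypothesis of Theorem 4 to small pieces of the classes, inherited from an earlier stage.

**Lemma 3** *Let $Z^\circ\subseteq Z$, where $Z^\circ$ is $\rho_0$-stable and $\rho_0\le\rho^2$ with $\rho\geq1$. For a class $a$ of $Z$, let $p(a)$ be the number of classes of $Z^\circ$ that it contains. Let $\mathcal G$ be a set of classes of $Z$, each with fewer than $2^{17}\rho^2$ neighbors. Then*
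$$\sum_{a\in\mathcal G}\frac{p(a)}{|a|}\le2^{20}\rho^2\alpha .$$

*Proof* Call the classes of $Z^\circ$ *pieces*. Revealing and disturbing will refer to $Z^\circ$. For each $a\in\mathcal G$, choose a piece $a^\circ\subseteq a$ uniformly and independently. For distinct $a,b\in\mathcal G$, draw an arc $a\to b$ if any of the following holds:

1. $a$ and $b$ are adjacent;
2. $p(b)\ge p(a)$, and revealing all pieces of $a$ disturbs $b^\circ$;
3. revealing $a^\circ$ disturbs $b^\circ$.

If $a^\circ$ and $b^\circ$ are adjacent, then there is an arc in at least one direction. To see this, we may assume that $a$ and $b$ are separated and that $p(a)\le p(b)$. A relation witnessing the adjacency of the pieces then has the form $\{i,i',j,j'\}$, with $i\in a^\circ$, $i'\in a$, $j\in b^\circ$ and $j'\in b$. If $j'\notin b^\circ$, then (R) gives $a\to b$ by condition 2. If $j'\in b^\circ$, then $i'\notin a^\circ$, and (R) gives $b\to a$ by condition 3.

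Condition on $a^\circ$. Condition 1 gives fewer than $2^{17}\rho^2$ arcs out of $a$. By (S), condition 3 gives at most $2\rho_0$. In condition 2, at most $2\rho_0p(a)$ pieces are disturbed. Each of them lying in a class $b$ with $p(b)\ge p(a)$ is chosen with probability at most $1/p(a)$. The expected out-degree of $a$ is therefore at most $2^{17}\rho^2+4\rho_0\le2^{18}\rho^2$.

Select each member of $\mathcal G$ independently with probability $\theta=2^{-19}\rho^{-2}$. Keep the selected classes that have no arc to a selected class. Given $a^\circ$, the class $a$ is kept with probability at least $\theta/2$. The chosen pieces of the kept classes are pairwise separated. Hence, by the hypothesis and Jensen's inequality,
$$\alpha\ge\frac\theta2\sum_{a\in\mathcal G}\mathbb E\frac1{|a^\circ|}\ge\frac\theta2\sum_{a\in\mathcal G}\frac{p(a)}{|a|}.\qquad\square$$

**Constructing the generating set.** Let $J\in\{1,2,4,\dots\}$ be least with $4^J\ge K/\alpha$. Then $J\le\log(4K/\alpha)$. Starting from the empty set, use (5) to build
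$$Z_J\subseteq Z_{J-1}\subseteq\dots\subseteq Z_0,$$
where $Z_j$ is $2^j$-stable. Obtain $Z_{-1}$ by revealing every class of $Z_0$, so that $Z_{-1}$ generates $S$. Write $\ell_j=\ell(Z_j)$, with $\ell_{-1}=0$, and put
$$T=\sum_{j=0}^J2^{-j}(\ell_j-\ell_{j-1}).$$
By (5) and a geometric summation, respectively,
$$|Z_{-1}|\le\sqrt{\alpha K}+2T,\qquad\sum_{j=0}^J2^{-j}\ell_j\le2T.\tag{6}$$

**Bounding $T$.** Partition $\{0,\dots,J\}$ into $\{0\}$ and the integer intervals $(h/2,h]$ for $h=1,2,4,\dots,J$. Fix one part $I$, with largest element $h$. For $j\in I$ and a class $a$ of $Z_j$ or $Z_{j-1}$, let $p(a)$ count the classes of $Z_h$ inside $a$.

Let $\mathcal D_j$ consist of the following classes of $Z_j$:

- those that become known in $Z_{j-1}$;
- within each class of $Z_{j-1}$, all classes of $Z_j$ except one with the largest $p$.

Then $|\mathcal D_j|=\ell_j-\ell_{j-1}$. Whenever the class of an element belongs to $\mathcal D_j$, the next step either makes the element known or at least doubles the value of $p$ on its class. Summing a geometric series for each element gives
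$$\sum_{j\in I}\sum_{a\in\mathcal D_j}\frac{|a|}{p(a)}\le2K.\tag{7}$$

Let $\mathcal G_j$ be the set of members of $\mathcal D_j$ with fewer than $2^{17}4^j$ neighbors. Since $2^h\le4^j$, Lemma 3 applies with $Z^\circ=Z_h$, $Z=Z_j$ and $\rho=2^j$. Together with (7) and the Cauchy-Schwarz inequality, it gives
$$\sum_{j\in I}2^{-j}|\mathcal G_j|\le\Big(2K\sum_{j\in I}4^{-j}\sum_{a\in\mathcal G_j}\frac{p(a)}{|a|}\Big)^{1/2}\le\sqrt{2^{21}\alpha K|I|} .$$

By Lemma 2, $|\mathcal G_j|\ge|\mathcal D_j|-\ell_j/4$. Hence (6) implies that $\sum_{j=0}^J2^{-j}|\mathcal G_j|\ge T/2$. The parts satisfy $\sum_I\sqrt{|I|}\le5\sqrt J$, so $T\le10\sqrt{2^{21}\alpha KJ}$. Substituting into (6) yields $|Z_{-1}|\le2^{15}\sqrt{\alpha KJ}$, which completes the proof. □
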